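# A THRESHOLD AT BALANCING RATE ONE HALF FOR ORIENTING CAPACITATED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** M. Minoux and A. Nakayama studied flows in which no line carries more than a constant proportion r of the flow value. We call an undirected capacitated network r-balanced if every two vertices are joined by a maximum flow of this kind. In this paper, we ask how much such a network must lose when every line is made one-way. For n vertices, m edges and r<1/2, we construct an orientation in which every cut, and hence every maximum flow value, decreases by a factor O(log³m/(1−2r)). For r=1/2, a factor O(n) always suffices, and some networks force a maximum flow value to decrease by a factor Ω(n/log n). The dependence on 1−2r is best possible up to logarithmic factors. For cuts, a factor Ω(log n) is necessary at every fixed rate.

## 1. Introduction

Balanced flows were proposed by M. Minoux [14] as a model of reliable telephone routing. A flow between two cities is balanced at rate $r$ if no line carries more than the proportion $r$ of its value, so that one broken line blocks at most that proportion of the calls. A. Nakayama [15] computed a maximum balanced flow with a constant real rate $r$ by $O(\min(m,\lfloor 1/r\rfloor))$ maximum flow computations. When $1/r$ is an integer, these flows are also known as multiroute flows [1], [12].

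The network in [15] is directed. Suppose instead that the directions of the lines have still to be chosen, and that one choice must serve all pairs of cities. A line holding almost all the capacity of a cut is then an obstacle, since one direction of that cut will receive almost nothing. Such a line is also the obstacle to balancing. It is therefore natural to consider the networks in which balancing at rate $r$ costs nothing for any pair of cities, which we call *$r$-balanced*, and to ask whether they can be made one-way at a small loss.

For unit capacities the answer is classical. A connected network is then $1/k$-balanced exactly when it is $k$-edge-connected. H. E. Robbins [17] showed that $k=2$ gives a strongly connected orientation, and by the theorem of C. St. J. A. Nash-Williams [16] every pair can then keep a third of its maximum flow value. By F. Jaeger's correspondence between orientations and nowhere-zero flows [9], the 6-flow theorem of P. D. Seymour [18] lets every cut keep a sixth of its edges in each direction. C. Thomassen [19] showed that this proportion tends to $1/2$ as $k$ grows.

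On the other hand, a line of large capacity cannot be replaced by parallel unit lines, because it must be directed as a whole. Seymour's theorem only bounds the loss by six times the ratio of the largest capacity to the smallest. The weighted versions known to us concern orientation costs with unit capacities [5] or weights modulo a prime [7]. We know of no earlier bound that is independent of the capacities.

In this paper, we show that arbitrary capacities produce a threshold at $r=1/2$. For $r$-balanced networks with $n$ vertices and $m$ edges we prove the following.

(i) If $r<1/2$, some orientation reduces every cut by a factor $O(\log^3 m/(1-2r))$ (Theorem 10). For every $r<1$, the factor $6n/(1-r)$ can be achieved (Theorem 11).

(ii) If $5/11\le r\le 1/2$, there are simple planar networks in which every orientation reduces some maximum flow value by a factor $\Omega(\min\{n/\log n,\ 1/(1-2r)\})$ (Theorem 14).

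(iii) For every fixed $r$, there are networks in which every orientation reduces some cut by a factor $\Omega(\log n)$ (Theorem 15).

Thus, for simple networks and $5/11\le r\le1/2$, the worst loss is $\min\{n,1/(1-2r)\}$ up to a power of $\log n$. The capacitated form of 2-edge-connectivity permits an almost linear loss, whereas every fixed smaller rate gives a polylogarithmic one. The upper bounds are proved in a form that applies to all networks, with each line counted only up to $r$ times the maximum balanced flow value between its ends.

## 2. Orientation Problem for Balanced Networks

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices and $m\ge2$ edges. Parallel edges are allowed, but loops are not. A network $N=(G,c)$ has a positive real capacity $c(e)$ on each edge. For $S\subseteq V$, let $E(S)$ be the set of edges with exactly one end in $S$. For a function $h$ on edges, write $h(F)=\sum_{e\in F}h(e)$.

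Give each edge a reference direction. Flows are real functions on $E$, a negative value meaning flow against that direction. A *circulation* is such a function with net outflow zero at every vertex.

Fix $0<r<1$. A flow $f$ of value $y$ from $s$ to $t$ is *balanced* if

$$|f(e)|\le \min(c(e),ry)\qquad(e\in E).\tag{1}$$

Let $f_r^*(s,t)$ be the maximum balanced flow value, and let $g^*(s,t)$ be the ordinary maximum flow value. This is the problem of [15], with zero lower capacities and offsets, and with two opposite arcs for each edge. A balanced flow stays balanced when it is scaled down. Hence the max-flow min-cut theorem [8] gives the following, as in [14] and [15].

**Proposition 1.** For $y\ge0$, we have $y\le f_r^*(s,t)$ if and only if $\sum_{e\in E(S)}\min(c(e),ry)\ge y$ for every $S$ containing $s$ but not $t$. □

For an edge $e$ with ends $v,v'$, define its *balanced capacity* by

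$$w(e)=\min(c(e),\ r f_r^*(v,v')).$$

Proposition 1 with $y=\tau/r$ shows that

$$\sum_{e'\in E(S)}\min(c(e'),\tau)\ \ge\ \tau/r\qquad\text{if } e\in E(S)\text{ and }0<\tau\le w(e).\tag{2}$$

The network is called *$r$-balanced* if it satisfies the following equivalent conditions.

**Proposition 2.** The following are equivalent.

(a) $f_r^*(s,t)=g^*(s,t)$ for all distinct $s,t$.

(b) $c(e)\le r\,c(E(S))$ for all $S$ and all $e\in E(S)$.

(c) $w=c$.

*Proof:* Assume (a), and let $e\in E(S)$ have ends $v,v'$. A balanced maximum flow from $v$ to $v'$ saturates a minimum cut, and this cut contains $e$. So $c(e)\le r f_r^*(v,v')$, which gives (c). Condition (c) implies (b), since $f_r^*(v,v')\le c(E(S))$.

Assume (b), and let $y=g^*(s,t)$. The case $y=0$ is trivial. Otherwise, for $S$ separating $s$ from $t$ and $e\in E(S)$, we have $\min(c(e),ry)\ge c(e)y/c(E(S))$. Summing over $E(S)$ and using Proposition 1, we obtain (a). □

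Given an orientation, let $c^+(S)$ and $c^-(S)$ be the total capacities of the arcs leaving and entering $S$. The *cut loss* of the orientation is the least $B\in[1,\infty]$ such that $c^+(S)\ge c(E(S))/B$ for all $S$. Its *flow loss* is the least $B\in[1,\infty]$ such that the oriented network has a flow of value $g^*(s,t)/B$ from $s$ to $t$ for every ordered pair $(s,t)$. By the max-flow min-cut theorem, the flow loss is at most the cut loss.

As in [9], we obtain orientations from circulations.

**Proposition 3.** Let $\lambda,\mu>0$, and let $\varphi$ be a circulation with $\lambda w(e)\le|\varphi(e)|\le\mu c(e)$ for all $e$. Direct each edge along $\varphi$, and arbitrarily where $\varphi$ vanishes. Then $c^+(S)\ge \frac{\lambda}{2\mu}w(E(S))$ for all $S$.

*Proof:* The arcs leaving $S$ carry exactly half of $\sum_{e\in E(S)}|\varphi(e)|$. This half is at least $\lambda w(E(S))/2$ and at most $\mu c^+(S)$. □

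We shall use four known theorems.

**Theorem 4** [13]. Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired so that replacing each pair $va,vb$ by an edge $ab$ preserves the edge-connectivity between every two vertices other than $v$. □

**Theorem 5** ([4], with $d=4$). Let $H$ be a graph on a vertex set $T$ with nonnegative edge weights. There is a weighted graph $H'$ on $T$ with at most $4|T|$ edges in which the weight of every cut is between one and nine times its weight in $H$. □

**Theorem 6** [6]. If every subset $F$ of the ground set of a matroid has rank at least $|F|/k$, where $k$ is a positive integer, then the ground set can be partitioned into $k$ independent sets, some possibly empty. □

**Theorem 7** [3]. Let $\ell_1,\dots,\ell_k$ be linear functionals of norm one on a finite-dimensional real normed space, and let $z_1,\dots,z_k$ be reals. Some $x$ with $\|x\|\le1$ satisfies $|\ell_i(x)-z_i|\ge1/k$ for all $i$. □

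## 3. Algorithm for the Orientation Problem

By Proposition 3, we need a circulation that is nowhere much smaller than $w$ and nowhere much larger than $c$. An outline for $r<1/2$ is as follows. We treat the edges in decreasing order of scale. When a scale is reached, its edges already carry flow sent on behalf of heavier edges. We move all these values away from zero by adding a circulation too small to undo the earlier work.

For unit capacities, 3-edge-connectivity allows prescribed values to be avoided, an idea due to Jaeger, Linial, Payan and Tarsi [11]. Here part of that connectivity may be spread over many thin lines. We call a pair $(u,M)$, with $u:E\to[0,1]$ and $M\subseteq E$, *admissible* if $u=1$ on $M$ and

$$u(E(S))\ge3\qquad\text{whenever }E(S)\cap M\ne\emptyset.\tag{3}$$

Note that $(u,M')$ is then admissible for every $M'\subseteq M$.

Section 3.1 treats a constant fraction of $M$, Section 3.2 treats all of $M$, and Section 3.3 combines the scales. Section 3.4 gives a bound for every rate. We have not optimized the constants.

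### 3.1. The Case of a Constant Fraction of the Edges

The next proof uses two familiar devices. One is the extraction of a thin subgraph by spectral methods, as in work on thin trees (see [2]). The other is the covering by cotrees in Jaeger's 8-flow theorem [10]. Put $C=18\cdot4^{11}$.

**Proposition 8.** Let $(u,M)$ be admissible and $M\neq\emptyset$. There is $K\subseteq M$ with $|K|\ge|M|/8$ such that, for every $\varphi:E\to\mathrm R$, some circulation $\psi$ satisfies

$$|\psi|\le Cu\ \text{ on }E,\qquad \psi=0\ \text{ on }M\setminus K,\qquad |\varphi+\psi|\ge1\ \text{ on }K.$$

*Proof:* Let $T$ be the set of ends of the edges of $M$, so that $|T|\le2|M|$. For $X\subseteq T$, let $d_M(X)$ be the number of edges of $M$ with exactly one end in $X$. For a weighted graph $H$ on $T$, let $d_H(X)$ be the weight of the corresponding cut.

*Removing the vertices outside $T$.* Choose a rational function $u'$ with $u\le u'\le2u$ and $u'=1$ on $M$. Choose a positive integer $Q$ such that every $Qu'(e)$ is an even integer, and replace each edge $e$ by $Qu'(e)$ parallel copies. Apply Theorem 4 successively to all vertices outside $T$, discarding loops.

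The copies of the edges of $M$ are untouched, and their ends remain $3Q$-edge-connected. No replacement increases the number of edges in a cut. Give weight $1/Q$ to each remaining edge that is not a copy of an edge of $M$. We obtain a weighted graph $H$ on $T$ such that

$$d_H(S\cap T)\le 2u(E(S)\setminus M)\qquad(S\subseteq V),\tag{4}$$

$$d_M(X)+d_H(X)\ge3\qquad(X\subseteq T,\ d_M(X)>0).\tag{5}$$

*Replacing $H$ by an unweighted graph.* Take $H'$ from Theorem 5, and let $J$ be the set of its edges of weight at least $1/64$. Let $d_J$ count the edges of $J$ in a cut. From (4) we have

$$d_J(S\cap T)\le64\,d_{H'}(S\cap T)\le 18\cdot64\;u(E(S)\setminus M).\tag{6}$$

Since $H'$ has at most $8|M|$ edges, its edges outside $J$ have total weight at most $|M|/8$.

In the graph $(T,M)$, identify each component of $(T,J)$ to one vertex, keeping loops, and call the result $\bar G$. Let $z$ be the number of these components $X$ with $d_M(X)>0$. No edge of $J$ leaves a component. Summing (5) over these $z$ components and using $d_H\le d_{H'}$, we get

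$$3z\le2|M|+2|M|/8,\qquad\text{that is,}\qquad z\le\tfrac34|M|.$$

*Choosing $K$.* For $F\subseteq M$, let $\nu(F)$ be $|F|$ minus the size of a largest forest of $\bar G$ contained in $F$. A forest of $\bar G$ has at most $z$ edges, so $\nu(M)\ge|M|/4$. Choose $K\subseteq M$ maximizing $\nu(K)-|K|/8$. Then

$$|K|\ge\nu(K)-|K|/8\ge\nu(M)-|M|/8\ge|M|/8.$$

In the cographic matroid of the subgraph of $\bar G$ formed by $K$, a set $F\subseteq K$ has rank $\nu(K)-\nu(K\setminus F)$. This is at least $|F|/8$ by the choice of $K$. Theorem 6 therefore partitions $K$ into independent sets $K_1,\dots,K_8$.

Independence means that the ends of each $e\in K_i$ are connected by $K\setminus K_i$ in $\bar G$. Hence $(T,K\cup J)$ has a cycle that meets $K_i$ in $e$ alone. For $F\subseteq K_i$, the symmetric difference of these cycles over $e\in F$ has even degrees and meets $K_i$ exactly in $F$. Decompose it into edge-disjoint cycles and send one unit around each. This gives a circulation $\chi_{i,F}$ on $(T,K\cup J)$, with values in $\{0,\pm1\}$, whose support meets $K_i$ exactly in $F$.

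*Avoiding the given values.* So far nothing depends on $\varphi$. Now let $\varphi$ be given, put $\theta_i=4^{8-i}$, and start with $\psi'=0$ on $K\cup J$. For $i=1,\dots,8$ in turn, let

$$F=\{e\in K_i:|\varphi(e)+\psi'(e)|<\theta_i\},$$

and add $2\theta_i\chi_{i,F}$ to $\psi'$.

After the $i$-th step, $|\varphi+\psi'|\ge\theta_i$ on $K_i$. The later steps change each value by at most $2\sum_{j>i}\theta_j=\frac23(\theta_i-1)$. Thus finally $|\varphi+\psi'|\ge1$ on $K$. Moreover, $|\psi'|\le2\sum_i\theta_i\le4^8$ on $K\cup J$.

*Returning to $G$.* Let $b(v)$ be the net outflow of $\psi'$ from $v$ along $J$, with $b=0$ outside $T$. Then $b(V)=0$, and (6) gives

$$|b(S)|\le4^8d_J(S\cap T)\le C\,u(E(S)\setminus M)\qquad(S\subseteq V).$$

By the max-flow min-cut theorem, there is a flow on $E\setminus M$ with net outflows $b$ and absolute values at most $Cu$. Let $\psi$ equal this flow on $E\setminus M$, equal $\psi'$ on $K$, and vanish on $M\setminus K$. Then $\psi$ is the required circulation. □

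### 3.2. The Case of a Single Scale

The circulation of Proposition 8 does not disturb $M\setminus K$. We can therefore remove the sets $K$ one after another and correct them in the opposite order. The input is an admissible pair $(u,M)$ and a function $\varphi:E\to\mathrm R$.

**Algorithm 1:**

Step 1: Put $M_1=M$. While $M_j\ne\emptyset$, obtain $K^j$ from Proposition 8 for $(u,M_j)$, and put $M_{j+1}=M_j\setminus K^j$. Let $K^1,\dots,K^k$ be the sets obtained.

Step 2: Put $\psi=0$. For $j=k,k-1,\dots,1$, obtain a circulation $\psi_j$ from Proposition 8 for $(u,M_j)$, the set $K^j$ and the function $\varphi+\psi$, and put $\psi\leftarrow\psi+\psi_j$.

Put $L=C(1+8\ln m)$.

**Proposition 9.** Algorithm 1 finds a circulation $\psi$ with $|\psi|\le Lu$ on $E$ and $|\varphi+\psi|\ge1$ on $M$.

*Proof:* Since $|M_{j+1}|\le\frac78|M_j|$, we have $k\le1+8\ln m$. This gives the first inequality. The second holds on $K^j$ just after $\psi_j$ is added. Each circulation $\psi_i$ added later has $i<j$, so it vanishes on $M_i\setminus K^i=M_{i+1}\supseteq K^j$. □

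### 3.3. General Case When $r<1/2$

Put $\eta=1-2r$. Then $0<\eta<1$ and $1/r=2+\eta/r\ge2+2\eta$. For $\tau>0$, define

$$M_\tau=\{e:w(e)\ge\tau\},\qquad
u_\tau(e)=\begin{cases}\min(1,\ c(e)/(\eta\tau))&\text{if }c(e)\ge\eta\tau/m,\\0&\text{otherwise.}\end{cases}$$

We claim that $(u_\tau,M_\tau)$ is admissible. Clearly $u_\tau=1$ on $M_\tau$. Let $E(S)$ meet $M_\tau$. Put $x(e)=\min(c(e)/\tau,1)$ if $c(e)\ge\eta\tau/m$, and $x(e)=0$ otherwise, so that $u_\tau=\min(1,x/\eta)$. The omitted edges have total capacity at most $\eta\tau$. Hence (2) gives

$$x(E(S))\ge2+\eta.$$

Let $j$ be the number of edges of $E(S)$ with $x(e)\ge\eta$. If $j\ge3$, then (3) holds. If $j\le2$, the other edges have total $x$-value at least $2+\eta-j$, and so

$$u_\tau(E(S))\ge j+(2+\eta-j)/\eta\ge3.$$

This proves the claim, and validates the following algorithm. We assume $w\not\equiv0$, since otherwise there is nothing to prove.

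**Algorithm 2:**

Step 1: Put $\varphi=0$ and $\tau=\max_e w(e)$.

Step 2: Apply Algorithm 1 to $(u_\tau,M_\tau)$ and the function $\varphi/\tau$. With the resulting $\psi$, put $\varphi\leftarrow\varphi+\tau\psi$.

Step 3: If $0<w(e)<\tau$ for some $e$, put $\tau\leftarrow\tau/(4L)$ and go to Step 2. Otherwise, direct the edges as in Proposition 3 and stop.

**Theorem 10.** Let $r<1/2$. For every network, Algorithm 2 finds an orientation with

$$c^+(S)\ \ge\ \frac{1-2r}{12L^2(3+\ln m)}\;w(E(S))\qquad(S\subseteq V).$$

In particular, every $r$-balanced network has an orientation whose cut loss and flow loss are $O(\log^3m/(1-2r))$.

*Proof:* First we bound the final $|\varphi(e)|$ from below. Let $w(e)>0$, and consider the first repetition with $\tau\le w(e)$. Then $\tau\ge w(e)/(4L)$, and after this repetition $|\varphi(e)|\ge\tau$. Since $u_{\tau'}\le1$ for every $\tau'$, the later repetitions change $\varphi(e)$ by at most

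$$L\tau\sum_{i\ge1}(4L)^{-i}=\frac{L\tau}{4L-1}\le\frac\tau3 .$$

Hence finally $|\varphi(e)|\ge2\tau/3\ge w(e)/(6L)$.

Next we bound it from above. Put $\gamma=c(e)/\eta$. The repetition at scale $\tau$ changes $\varphi(e)$ by at most $L\min(\tau,\gamma)$, and does not change it if $\tau>m\gamma$. The scales $\tau\le\gamma$ have sum at most $4\gamma/3$. There are at most $1+\ln m$ scales in $(\gamma,m\gamma]$. Therefore

$$|\varphi(e)|\le L(3+\ln m)\,c(e)/\eta .$$

The assertions follow from Propositions 3 and 2. □

### 3.4. A Bound for Every Rate

**Theorem 11.** Let $0<r<1$. Every network has an orientation with $c^+(S)\ge\frac{1-r}{6n}w(E(S))$ for all $S$. In particular, every $r$-balanced network has an orientation whose cut loss and flow loss are at most $6n/(1-r)$.

*Proof:* Give the space of circulations the norm $\|\psi\|=\max_e|\psi(e)|/c(e)$. Let $w(e)>0$. By (2) with $\tau=w(e)$, every cut separating the ends of $e$ has capacity at least $(1/r-1)w(e)\ge(1-r)w(e)$ after $e$ is deleted. So $(1-r)w(e)$ units can be sent along $e$ and returned through the other edges. Hence the functional $\psi\mapsto\psi(e)$ has norm at least $(1-r)w(e)$.

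Let $\varphi_0$ be an extreme point of the unit ball. The set $F=\{e:|\varphi_0(e)|<c(e)\}$ contains no cycle, since otherwise $\varphi_0$ could be perturbed in both directions around it. Thus $|F|<n$. Apply Theorem 7 to the normalized functionals of the edges $e\in F$ with $w(e)>0$, taking $\psi=0$ if there are none. We obtain $\psi$ with $\|\psi\|\le1$ and

$$|2\varphi_0(e)+\psi(e)|\ge(1-r)w(e)/n\qquad(e\in F).$$

The circulation $\varphi=2\varphi_0+\psi$ also satisfies $|\varphi|\ge c\ge w$ outside $F$, and $|\varphi|\le3c$ everywhere. Proposition 3 completes the proof. □

For $r\ge1/2$ this covers all pairs of vertices even when the network is not $r$-balanced.

**Corollary 12.** Let $1/2\le r<1$. Every network has an orientation that admits a flow of value $\frac{1-r}{6n}f_r^*(s,t)$ from $s$ to $t$ for every ordered pair $(s,t)$.

*Proof:* Take the orientation of Theorem 11. Let $f$ be a maximum balanced flow from $s$ to $t$ in $N$, and consider its support with capacities $|f|$. This network satisfies Proposition 2(b). Indeed, for a cut separating $s$ from $t$ this follows from (1). Any other cut has net flow zero, so no edge has more than half of its capacity.

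Proposition 2(c), applied to this network, gives $|f|\le w$, because enlarging a network does not decrease its balanced capacities. Hence $w(E(S))\ge f_r^*(s,t)$ for every $S$ separating $s$ from $t$. The max-flow min-cut theorem now gives the assertion. □

## 4. Lower Bounds

### 4.1. The Case When $r$ Is Close to $1/2$

Let $0<\varepsilon\le1/5$ and $q=1+\varepsilon$. Let $p$ be the largest integer with $q^p\le1/(2\varepsilon)$. Then $q^p>1/(2\varepsilon q)>2$. The network $N_\varepsilon$ consists of a spanning path

$$b,\ x_p,\ \dots,\ x_1,\ x'_1,\ \dots,\ x'_p,\ a$$

and $2p$ further edges called *spokes*. Write $x_{p+1}=b$ and $x'_{p+1}=a$. The capacities are as follows, for $1\le i\le p$:

- the middle edge $x_1x'_1$ has capacity $1$;
- the path edges $x_ix_{i+1}$ and $x'_ix'_{i+1}$ have capacity $q^i$;
- the spokes $x_ia$ and $x'_ib$ have capacity $2\varepsilon q^i$.

The graph is simple. It is also planar, since the spokes at $a$ can be drawn above the path and those at $b$ below it.

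**Proposition 13.** The network $N_\varepsilon$ is $1/(2+\varepsilon)$-balanced. Every orientation of it has flow loss at least $(2+\varepsilon)q^p>1/(2\varepsilon)$.

*Proof:* For $1\le j\le i\le p$ we have $\sum_{l=j}^i2\varepsilon q^l=2q(q^i-q^{j-1})$. Therefore

$$q^{j-1}+\sum_{l=j}^i2\varepsilon q^l=q^i+(2q-1)(q^i-q^{j-1})\ge q^i+q(q^i-q^{i-1})=(1+\varepsilon)q^i.\tag{7}$$

Every nonempty cut contains a path edge, and every spoke has capacity at most $1$. So the largest capacity in a cut is attained by a path edge. We check Proposition 2(b) in two cases.

*Case 1: $a$ and $b$ are on the same side.* At least two path edges are cut. By symmetry, let $x_ix_{i+1}$, with $i\ge1$, be a heaviest one. Then $x_{i+1}$ is on the side of $a$ and $b$, and $x_i$ is on the other side. Let $j\ge1$ be least such that $x_j,\dots,x_i$ are all on that other side. Their spokes are cut.

If $j>1$, the edge $x_{j-1}x_j$, of capacity $q^{j-1}$, is cut. If $j=1$, some path edge between $x_1$ and $a$ is cut, and its capacity is at least $1=q^{j-1}$. By (7), the cut has capacity at least $(2+\varepsilon)q^i$.

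*Case 2: $a$ and $b$ are on different sides.* Let $j\in\{1,\dots,p+1\}$ be least such that $x_j,\dots,x_{p+1}$ are all on the side of $b$. Consider the cut edges among the edges $x_ix_{i+1}$ and $x_ia$, $1\le i\le p$. Their total capacity is at least

- $q^p$, if $j=p+1$;
- $(1+\varepsilon)q^p$, if $2\le j\le p$, by (7);
- $2q(q^p-1)\ge(1+\varepsilon)q^p$, if $j=1$, since all the spokes at $a$ are cut and $q^p\ge2$.

The same holds for the primed half, with the corresponding index $j'$. If $j=j'=p+1$, then $x_p$ and $x'_p$ are on different sides. So a third path edge is cut, and its capacity is at least $1\ge\varepsilon q^p$. Thus in Case 2 the cut always has capacity at least $(2+\varepsilon)q^p$.

Hence $N_\varepsilon$ is $1/(2+\varepsilon)$-balanced, and $g^*(a,b)\ge(2+\varepsilon)q^p$.

Now take any orientation. Suppose first that the path is not a directed path. Then at some inner vertex, say $x_i$, both path edges enter or both leave. In one direction, at most $2\varepsilon q^i$ units can be sent between $x_i$ and $x_{i+1}$. But $g^*(x_i,x_{i+1})\ge(2+\varepsilon)q^i$ by Proposition 2(b). The flow loss is therefore at least $(2+\varepsilon)/(2\varepsilon)\ge(2+\varepsilon)q^p$.

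Suppose next that the path is directed, say from $b$ to $a$. For $S=\{a,x_1,\dots,x_p\}$, the set $E(S)$ consists of $bx_p$, $x'_pa$ and the middle edge. The first two enter $S$, so at most one unit can be sent from $a$ to $b$. Again the flow loss is at least $(2+\varepsilon)q^p$. The opposite direction is symmetric. Finally, $(2+\varepsilon)q^p>q^{p+1}>1/(2\varepsilon)$. □

**Theorem 14.** Let $5/11\le r\le1/2$ and $n\ge100$. There is a simple planar $r$-balanced network with at most $n$ vertices in which every orientation has flow loss at least

$$\min\Big\{\frac{n}{6\ln n},\ \frac{r}{2(1-2r)}\Big\},$$

where the second term is infinite for $r=1/2$.

*Proof:* Put $\varepsilon=\max\{1/r-2,\ 3(\ln n)/n\}$. Then $\varepsilon\le1/5$ and $1/(2+\varepsilon)\le r$, so $N_\varepsilon$ is $r$-balanced. Since $\ln q\ge5\varepsilon/6$, its number of vertices is

$$2p+2\le\frac{12}{5\varepsilon}\ln\frac1{2\varepsilon}+2\le\frac3\varepsilon\ln\frac1\varepsilon\le n.$$

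The stated bound equals $1/(2\varepsilon)$, so it follows from Proposition 13. □

A $1/2$-balanced network is $r$-balanced for every $r\ge1/2$. Hence, for each fixed $r\in[1/2,1)$, the worst cut loss and the worst flow loss both lie between $\Omega(n/\log n)$ and $O(n)$.

**Example.** For $\varepsilon=1/5$ we have $q=6/5$, $p=5$ and $q^p=2.48832$. The network has 12 vertices and 21 edges, and no edge holds more than $5/11$ of any cut. Every orientation has flow loss greater than $5.4$. With unit capacities, every $1/2$-balanced network has an orientation with flow loss at most $3$ [16].

### 4.2. The Case of an Arbitrary Fixed Rate

Finally, we show that no fixed rate gives a constant cut loss, in contrast with [18] and [19]. The construction is a recursive Wheatstone bridge.

**Theorem 15.** For every $0<r<1$ and every integer $k\ge1$, there is an $r$-balanced network with at most $4^k$ vertices and $O(4^k/r)$ edges in which every orientation has cut loss at least $1+kr$.

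*Proof:* Let $W_0$ consist of $\lceil1/r\rceil$ parallel edges between terminals $s$ and $t$, with equal capacities summing to $1$. To form $W_{k+1}$, take four copies of $W_k$ with all capacities halved. Place them on the terminal pairs $(s,a)$, $(s,b)$, $(a,t)$ and $(b,t)$, and add a cross edge $ab$ of capacity $r$. By induction, $W_k$ has $(2\cdot4^k+4)/3$ vertices, has $O(4^k/r)$ edges, and admits a flow of value $1$ between its terminals.

We check Proposition 2(b). A cut containing an edge of a copy of $W_0$ contains all $\lceil1/r\rceil$ edges of that copy. Consider a cross edge whose capacity has been scaled to $\sigma r$. Its ends are joined by a flow of value $\sigma/2$ through each terminal of its copy, and these two flows use disjoint edges. So every cut containing it has capacity at least $\sigma$. Thus $W_k$ is $r$-balanced.

We claim that every orientation of $W_k$ has a set $S$ with $s\in S$, $t\notin S$,

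$$c^+(S)\le1\qquad\text{and}\qquad c^-(S)\ge kr.$$

For $k=0$, take $S=\{s\}$. In $W_{k+1}$, we may assume by symmetry that the cross edge is directed from $a$ to $b$. Let $S$ be the union of all vertices of the copy on $(s,b)$ and the sets given by induction in the copies on $(s,a)$ and $(b,t)$. The copy on $(a,t)$ lies outside $S$, and the cross edge enters $S$. Hence $c^+(S)\le\frac12+\frac12$ and $c^-(S)\ge\frac{kr}2+\frac{kr}2+r$. This proves the claim, and the theorem follows. □

Several questions remain open. For fixed $r<1/2$, we have placed the worst cut loss only between $\Omega(\log m)$ and $O(\log^3m)$, and we do not know whether the flow loss is bounded. We also do not know whether Corollary 12 has a polylogarithmic counterpart for $r<1/2$ in networks that are not $r$-balanced. Theorem 10 does not give one, since subdividing every edge makes $w$ vanish without changing the balanced flow values between the original vertices.
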